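\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\TV}{\mathrm{TV}}

\title[The largest entries of principal eigenvectors]{On the largest entries of the principal eigenvectors of random Markov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study random walks on the complete digraph on $n$ vertices with i.i.d.\ edge weights. If the weights have finite variance, then the invariant distribution of the continuous-time walk is known to be asymptotically inversely proportional to the exit rates, for all vertex weights. We determine by how much this fails when the variance is infinite. For every non-degenerate edge weight $X\geq0$, the ratio of the largest to the smallest invariant probability of the discrete-time walk has an a.s.\ limit superior $\kappa$ that is an integer or infinite: it is the least $k\geq1$ with $\int_0^\infty (x\P(X>x))^k\,dx<\infty$. When $\kappa$ is finite, the limit superior of the total variation error of the exit rate approximation is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for the worst vertex weights, and exactly $\kappa-1$ steps of power iteration are needed to remove this error. For positive weights with $\P(X>x)\sim Cx^{-\alpha}$, we find the largest invariant probability of the discrete-time walk for every $\alpha>0$. For $\alpha>1$, its product with $n$ tends to $\lfloor\alpha/(\alpha-1)\rfloor$, except at the jumps of this staircase, where it has a non-degenerate limit law. In probability, the product is asymptotic to $\log n/\log\log n$ for $\alpha=1$, and to $c_\alpha\log n$ for $\alpha<1$, with $c_\alpha$ given by a recursion.
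\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent
{\bf Background.} The invariant probability of a state of a continuous-time Markov chain is proportional to the frequency of visits to the state, divided by its exit rate. The exit rate can be read off from one row of the generator, whereas the frequency of visits depends on the whole matrix. For chains with random rates, one may hope that all states are visited about equally often, so that the exit rates suffice.

Calvert, den Hollander, and Randall \cite{CHR25} confirmed this for the complete digraph with arbitrary vertex weights and i.i.d.\ edge weights that have a finite moment of order greater than four. The case of constant vertex weights had been treated by Bordenave, Caputo, and Chafa\"i \cite{BCC14}. Calvert \cite{Cal26} has since shown that finite variance is enough, even if opposite edges are dependent. The first open problem in \cite{CHR25} asks what conditions such results require.

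For non-reversible chains with weights of tail index below one, the spectrum was studied in \cite{BCCP17} and the mixing time in \cite{BCS19}. The largest invariant probabilities are understood for symmetric heavy-tailed weights, for which there is a formula for the invariant distribution \cite{BCC11}. They have also been estimated for simple random walk on random digraphs with bounded out-degrees \cite{ABP20,CQ20,CCPQ21}. None of these results gives the largest invariant probability for i.i.d.\ directed weights of infinite variance.

\medskip\noindent
{\bf Goal.} We compute the exact worst-case error of the exit rate approximation beyond finite variance. The error does not grow continuously as the tail becomes heavier. It is governed by an integer, which counts the vertices that can pass almost all of their mass to a single vertex.

\medskip\noindent
{\bf Model.} We use the model of \cite{CHR25}. Let $(X_{i,j})_{i,j\geq1}$ be independent copies of a random variable $X$ with non-degenerate law $\mathcal L$ on $[0,\infty)$, and write $\bar F(x)=\P(X>x)$. Given vertex weights $\theta\in(0,\infty)^\N$, the generator $Q$ on $[n]$ has rates $Q_{i,j}=\theta_iX_{i,j}$ for $i\neq j$, and exit rates $q_i=\sum_{j\neq i}Q_{i,j}$. The two associated kernels
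\[
P_{i,j}=\frac{X_{i,j}}{\sum_{l\in[n]}X_{i,l}},\qquad
\Qh_{i,j}=\frac{X_{i,j}\,1\{i\neq j\}}{\sum_{l\in[n]\setminus\{i\}}X_{i,l}}
\]
do not depend on $\theta$. Almost surely, all three chains are irreducible for large $n$. Their invariant distributions are denoted by $\pi_Q$, $\pi_P$, and $\pi_{\Qh}$, and they satisfy $\pi_Q(i)\propto\pi_{\Qh}(i)/q_i$.

Let $u$ be the uniform distribution on $[n]$. For $r\geq0$, define the distribution
\[
\nu^{(r)}(i)\propto (u\Qh^r)(i)/q_i .
\]
Then $\nu^{(0)}$ is the exit rate approximation $\nu_q$ of \cite{CHR25}, and $\nu^{(r)}$ refines it by $r$ steps of power iteration. Throughout, $K$ is either $P$ or $\Qh$, and
\[
M_n=n\max_{i\in[n]}\pi_K(i),\qquad \Gamma_n=\max_{i,j\in[n]}\frac{\pi_K(i)}{\pi_K(j)} .
\]

\medskip\noindent
{\bf Main results.} With the convention $\min\emptyset=\infty$, put
\[
\kappa=\min\Big\{k\in\{1,2,\dots\}:\ \int_0^\infty\big(x\bar F(x)\big)^k\,dx<\infty\Big\}.
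\]
Thus $\kappa=1$ exactly when $\mathcal L$ has finite variance. If $\E(X^p)<\infty$ for some $p>1$, then $\kappa\leq\lceil1/(p-1)\rceil$, because $(x\bar F)^k=x^{1/k}\bar F\cdot(x^{1+1/k}\bar F)^{k-1}$. The first theorem needs no moment or regularity assumption.

\begin{theorem}\label{thm:integer}
For every $\mathcal L$,
\[
\limsup_{n\to\infty}\Gamma_n=\kappa\quad\mathrm{a.s.}
\]
If $\kappa<\infty$, then moreover $n\min_i\pi_K(i)\to1$ and $\limsup_nM_n=\kappa$ a.s.
\end{theorem}

The second theorem gives the corresponding errors for $\pi_Q$, in terms of
\[
\tau(x)=\frac{\sqrt x-1}{\sqrt x+1}.
\]

\begin{theorem}\label{thm:tv}
Suppose that $\kappa<\infty$, and let $r\in\{0,\dots,\kappa-1\}$.
\begin{enumerate}
\item[(a)] Almost surely, for all vertex weights simultaneously,
\begin{equation}\label{eq:tv}
\limsup_{n\to\infty}\big\|\pi_Q-\nu^{(r)}\big\|_\TV\leq\tau\Big(\frac{\kappa}{r+1}\Big).
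\end{equation}
\item[(b)] Equality holds a.s.\ in \eqref{eq:tv} for $\theta_{2l-1}=1/l!$ and $\theta_{2l}=\sqrt{\kappa(r+1)}/l!$, $l\geq1$.
\item[(c)] Let $\theta_{2l-1}=\theta_{2l}=1/l!$. If, for each $n$, the distribution $\phi_n$ on $[n]$ is a measurable function of the exit rates $(q_i)_{i\in[n]}$, then
\[
\limsup_{n\to\infty}\|\pi_Q-\phi_n\|_\TV\geq\frac{\kappa-1}{2(\kappa+1)}\quad\mathrm{a.s.}
\]
\end{enumerate}
\end{theorem}

For $\kappa=1$, the conclusions about $\Qh$ and $Q$ are due to Calvert \cite{Cal26}. For finite $\kappa$, the worst-case error of $\nu_q$ is always one of the numbers
\[
0,\quad 3-2\sqrt2\approx0.172,\quad 2-\sqrt3\approx0.268,\quad \tfrac13,\quad\dots
\]
By part (c), once $\kappa\geq2$, no other function of the exit rates has a worst-case error below $\frac16$. In the positive direction, $\|\pi_Q-\nu^{(\kappa-1)}\|_\TV\to0$ a.s.\ for all vertex weights whenever some moment of order greater than one is finite, and no smaller number of steps achieves this.

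\begin{remark}\label{rem:sup}
If the vertex weights may depend on $n$ and on the edge weights, then $\sup_\theta\|\pi_Q-\nu_q\|_\TV=\tau(\Gamma_n)$, where $K=\Qh$; see \eqref{eq:tanh}. In particular, this supremum has limit superior $1$ a.s.\ when $\kappa=\infty$.
\end{remark}

Here is why integers appear. Suppose that the mean is finite. An edge of weight much larger than $n$ carries almost all of the mass of its source, which is typically about $1/n$, and making the edge heavier changes little. A vertex can collect more mass only through more such edges. The root of a tree with $k$ of these edges has mass about $(k+1)/n$, and such trees keep occurring exactly when $k<\kappa$.

The remaining results concern power tails,
\begin{equation}\label{eq:tail}
\bar F(x)\sim Cx^{-\alpha}\quad(x\to\infty),\qquad C,\alpha>0 .
\end{equation}
They include the family simulated in \cite[Figure 2c]{CHR25}.

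\begin{theorem}\label{thm:stair}
Assume \eqref{eq:tail} with $\alpha>1$, and let $\mu=\E(X)$.
\begin{enumerate}
\item[(a)] If $1/(\alpha-1)$ is not an integer, then $M_n\to\lfloor\alpha/(\alpha-1)\rfloor$ a.s.
\item[(b)] If $\alpha=1+1/k$ for an integer $k\geq1$, then $M_n$ converges in law to a non-constant random variable with values in $[k,k+1]$. With $\Lambda_k$ as in \eqref{eq:Lambda},
\[
\P(M_n\leq y)\to\exp\big(-(C\mu^{-\alpha})^k\Lambda_k(y)\big),\qquad k<y<k+1 .
\]
For example, $\Lambda_1(y)=(2-y)^2/(y-1)^2$.
\end{enumerate}
\end{theorem}

For $\alpha\leq1$, the relevant trees grow with $n$ and a different argument is needed. Put $s_k=\prod_{j=1}^{k-1}(1-\alpha/j)$. For $\alpha<1$, define $m_0=m_1=1$ and
\begin{equation}\label{eq:rec}
m_k=\frac1{k(1-s_k)}\sum_{j=1}^{k-1}j\,s_j\,m_j\,m_{k-j}\quad(k\geq2),\qquad c_\alpha=\limsup_{k\to\infty}m_k^{1/k}.
\end{equation}

\begin{theorem}\label{thm:log}
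Assume \eqref{eq:tail} with $\alpha\leq1$, and that $\P(X=0)=0$. Then, in probability,
\[
\frac{M_n\log\log n}{\log n}\to1\quad\text{if }\alpha=1,\qquad\qquad
\frac{M_n}{\log n}\to c_\alpha\quad\text{if }\alpha<1 .
\]
For $\alpha<1$, the constant satisfies $(1-\alpha)/\alpha\leq c_\alpha\leq1/\alpha$.
\end{theorem}

Hence $\pi_P$ stays delocalized, up to a logarithmic factor, for every tail index. With symmetric weights and $\alpha<1$, by contrast, single vertices carry a macroscopic part of the mass \cite[Theorem 1.8]{BCC11}.

\medskip\noindent
{\bf Open problems.} How small is the smallest invariant probability when $\alpha\leq1$? Does $c_\alpha$ have a closed form? Our proofs also use the independence of opposite edges, which excludes cycles of very heavy edges when $\kappa<\infty$. What replaces $\kappa$ for the dependent pairs allowed in \cite{Cal26}?

\medskip\noindent
{\bf Organization.} Section~\ref{sec:heavy} approximates $\pi_K$ entrywise by a sum over paths of heavy edges. From this we derive Theorems~\ref{thm:integer} and~\ref{thm:tv} in Section~\ref{sec:integer}, and Theorem~\ref{thm:stair} in Section~\ref{sec:stair}. Section~\ref{sec:small} collects estimates for $\alpha\leq1$, and Section~\ref{sec:log} proves Theorem~\ref{thm:log}.

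We write $\one=nu$ for the row vector of ones. Error terms for vectors are uniform over the coordinates. The letter $c$ denotes positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one.

\section{Estimates of heavy and light edges}\label{sec:heavy}

In this section, $k\geq1$ is an integer such that
\begin{equation}\label{eq:Ak}
\bar F(x)=O(x^{-1-1/k}).
\end{equation}
If $\kappa<\infty$, then $k=\kappa$ is allowed, since $(x/2)^{k+1}\bar F(x)^k\leq\int_{x/2}^x(y\bar F(y))^k\,dy$. We rescale so that $\E(X)=1$. When $K=\Qh$, we replace the diagonal weights by zero. In both cases, $K_{i,j}=X_{i,j}/R_i$ with $R_i=\sum_{j\in[n]}X_{i,j}$, and we write $\pi=\pi_K$.

Fix $\gamma>0$ so small that
\[
\gamma':=(1-\gamma)(1+1/k)-1>1/(k+1).
\]
An edge $(i,j)\in[n]^2$ is \emph{heavy} if $X_{i,j}>n^{1-\gamma}$, and \emph{light} otherwise. Split $K=H+L$ into its heavy and light entries, and let $B$ be the set of rows that contain a heavy edge.

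\begin{lemma}\label{lem:forest}
The following hold a.s.
\begin{enumerate}
\item[(a)] For large $n$, the heavy edges, with orientations ignored, form a forest (in particular, without loops or double edges) whose trees have at most $k$ edges.
\item[(b)] If $k=\kappa$, then, for every $\eps>0$ and all large $n$, none of these trees has $\kappa$ edges of weight greater than $\eps n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be a power of two. For every $n\in[N,2N]$, the heavy edges belong to the graph on $[2N]$ of edges with weight greater than $N^{1-\gamma}$. Each edge is present in this graph with probability $O(N^{-1-\gamma'})$. The expected number of subtrees with $k+1$ edges is $O(N^{1-\gamma'(k+1)})$, and that of cycles with at most $k+1$ edges is $O(N^{-\gamma'})$. Longer cycles contain a subtree with $k+1$ edges. Both bounds are summable over dyadic $N$, so the Borel--Cantelli lemma gives (a).

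The expected number of trees in $[2N]$ with $\kappa$ edges of weight greater than $\eps N$ is $O(N^{\kappa+1}\bar F(\eps N)^\kappa)$. This is summable over dyadic $N$ by the definition of $\kappa$, which gives (b).
\end{proof}

Part (c) of the next lemma is a truncated form of the two-step bound in \cite[Section 4]{CHR25}.

\begin{lemma}\label{lem:light}
The following hold a.s.
\begin{enumerate}
\item[(a)] $|B|=o(n)$, and $R_i=(1+o(1))n+\sum_{j:\,(i,j)\text{ heavy}}X_{i,j}$ uniformly in $i$.
\item[(b)] $\one L=\one+o(1)$. Moreover, $vL=o(1)$ for every sequence of row vectors $v$ with $\|v\|_\infty=O(1)$ and $\|v\|_1=o(n)$.
\item[(c)] $(K^2)_{i,j}\geq(1-o(1))/n$ uniformly in $i\notin B$ and $j\in[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $A\geq0$, the variable $X1\{A<X\leq n^{1-\gamma}\}$ and its variance are both at most $n^{1-\gamma}$. By Bernstein's inequality, a sum of $n$ or $n-1$ copies deviates from its mean by $\eps n$ with probability at most $2\exp(-c_\eps n^\gamma)$. Hence, a.s.\ and uniformly in $j$,
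\begin{equation}\label{eq:cols}
\frac1n\sum_{i\in[n]}X_{i,j}1\{A<X_{i,j}\leq n^{1-\gamma}\}\to\E(X;X>A),
\end{equation}
and the same holds for rows. The case $A=0$ gives the estimate of $R_i$. Since $|B|$ is binomial with mean $O(n^{1-\gamma'})$, Hoeffding's inequality gives $|B|=o(n)$ a.s.

Let $L'$ be the matrix with entries $n^{-1}X_{i,j}1\{X_{i,j}\leq n^{1-\gamma}\}$. By \eqref{eq:cols}, $\one L'=\one+o(1)$ and, for all $v$,
\[
\|vL'\|_\infty\leq A\|v\|_1/n+\big(\E(X;X>A)+o(1)\big)\|v\|_\infty .
\]
Letting $A\to\infty$ proves (b) for $L'$. Now $L=\mathrm{diag}(n/R_i)L'$, and by (a) the vector $(n/R_i-1)_{i\in[n]}$ is bounded and has $\ell^1$ norm $o(n)$. This proves (b) for $L$.

Put $Y_{i,j}=X_{i,j}\wedge A$. By Hoeffding's inequality, $\sum_{l\neq i,j}Y_{i,l}Y_{l,j}=(\E(X\wedge A))^2n+o(n)$ a.s., uniformly in $i$ and $j$. The terms with $l\in B$ contribute at most $A^2|B|=o(n)$. Since $R_i\sim n$ uniformly outside $B$, we obtain (c) by letting $A\to\infty$.
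\end{proof}

Define
\[
w^{(r)}=\one(I+H+\dots+H^r),\qquad w=w^{(k)}.
\]
Call the product of the transition probabilities along a directed path its \emph{value}, with the empty path having value $1$. By Lemma~\ref{lem:forest}, $H^{k+1}=0$ for large $n$, and $w_i$ is the sum of the values of the heavy paths that end at $i$. At most one such path starts at each vertex, so $1\leq w_i\leq k+1$.

\begin{lemma}\label{lem:approx}
Almost surely, $n\pi=w+o(1)$, and $\one K^r=w^{(r)}+o(1)$ for every fixed $r$.
\end{lemma}

The proof measures every error against $M_n$ and bounds $M_n$ only at the end.

\begin{proof}
We have $M_n\geq1$ and $\pi(B)\leq M_n|B|/n=o(M_n)$. By $\pi=\pi K^2$ and Lemma~\ref{lem:light}(c), it follows that $n\pi(j)\geq1-o(M_n)$ for all $j$. Therefore
\[
\|n\pi-\one\|_1=2\sum_j(1-n\pi(j))_+=o(nM_n).
\]
Lemma~\ref{lem:light}(b) with $v=(n\pi-\one)/M_n$ now gives $n\pi L=\one+o(M_n)$. Since $\pi(I-H)=\pi L$,
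\[
n\pi=n\pi L(I+H+\dots+H^k)=w+o(M_n).
\]
Thus $M_n\leq k+1+o(M_n)$, so $M_n=O(1)$ and the first claim follows.

The vector $w^{(r)}-\one$ is bounded and has $\ell^1$ norm at most $r|B|$. Hence $w^{(r)}L=\one+o(1)$, that is, $w^{(r)}K=w^{(r+1)}+o(1)$. The column sums of $K$ are bounded, so the second claim follows by induction.
\end{proof}

\section{Proof of Theorems \ref{thm:integer} and \ref{thm:tv}}\label{sec:integer}

When $\kappa<\infty$, we use Section~\ref{sec:heavy} with $k=\kappa$. The first lemma supplies the upper bounds.

\begin{lemma}\label{lem:ratio}
If $\kappa<\infty$ and $0\leq r\leq\kappa-1$, then a.s., uniformly in $i$,
\[
1\leq w_i/w_i^{(r)}\leq\kappa/(r+1)+o(1).
\]
\end{lemma}

\begin{proof}
Only the upper bound needs proof. Fix $\eps>0$, and set to zero the entries of $H$ whose edge weights are at most $\eps n$. For large $n$, these entries are at most $2\eps$, so $w_i$ and $w_i^{(r)}$ change by at most $2\kappa\eps$. By Lemma~\ref{lem:forest}, at most $\kappa$ vertices, including $i$, now have a heavy path to $i$.

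If none of these paths is longer than $r$, then the modified ratio is $1$. Otherwise, let $a$ be the largest value of a path longer than $r$. Its final segments of lengths $0,\dots,r$ have values at least $a$, and at most $\kappa-r-1$ paths are longer than $r$. The modified ratio is therefore at most $1+(\kappa-r-1)/(r+1)$. Let $\eps\to0$.
\end{proof}

For the lower bounds, we show that the newest vertex is infinitely often the end of a path of $\kappa-1$ very heavy edges. Fix $A\geq1$. For even $n$ and $v\in\{n-1,n\}$, let $E_n(v)$ be the following event. There is a self-avoiding directed path of $\kappa-1$ edges of weight greater than $An$, which ends at $v$ and otherwise lies in $[n-2]$, and its last edge is the only heavy edge that meets $\{n-1,n\}$. Let $\mathcal F_n$ be generated by $(X_{i,j})_{i,j\in[n]}$.

\begin{lemma}\label{lem:paths}
If $2\leq\kappa<\infty$, then $\sum_{n\text{ even}}\P(E_n(n)\mid\mathcal F_{n-2})=\infty$ a.s.
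\end{lemma}

\begin{proof}
Put $d=\kappa-1$ and $y_n=n\bar F(An)$, so that $y_n\to0$. The minimality of $\kappa$ and the monotonicity of $\bar F$ give $\sum_{n\text{ even}}y_n^d=\infty$. The sum still diverges over the set $\mathcal N$ of even $n$ with $y_n^d\geq1/(n\log^2n)$. Along $\mathcal N$, we have $ny_n^{d-1}\to\infty$.

Choose $d$ disjoint blocks in $[n-2]$ of size $\lfloor(n-2)/d\rfloor$. Let $U_1$ be the first block, and let $U_{j+1}$ consist of the vertices of block $j+1$ that receive an edge of weight greater than $An$ from $U_j$. Given $U_j$, the size of $U_{j+1}$ is binomial with mean $(1+o(1))|U_j|y_n/d$. By Chebyshev's inequality, for a suitable $c$, the event $G_n=\{|U_d|\geq cny_n^{d-1}\}\in\mathcal F_{n-2}$ holds w.h.p.\ along $\mathcal N$. On $G_n$, summing over the possible last edges gives
\[
\P(E_n(n)\mid\mathcal F_{n-2})\geq|U_d|\,\bar F(An)\big(1-\bar F(n^{1-\gamma})\big)^{4n}\geq cy_n^d .
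\]
The ratio of the partial sums of $\sum_{\mathcal N}y_n^d1_{G_n}$ and $\sum_{\mathcal N}y_n^d$ tends to $1$ in $L^1$. Hence the first series diverges a.s.
\end{proof}

We record what happens on $E_n(v)$ for large $n$. By Lemma~\ref{lem:forest}, the tree of $v$ has at most one edge outside the path, and that edge has weight $o(n)$. By Lemma~\ref{lem:light}(a), each edge of the path has transition probability at least $A/(A+2)$. If $v'$ is the other element of $\{n-1,n\}$, then, for $r\leq\kappa-1$,
\begin{equation}\label{eq:onE}
\begin{gathered}
w_v^{(r)}=r+1+O(1/A)+o(1),\qquad w_v=\kappa+O(1/A)+o(1),\\
w_{v'}^{(r)}=w_{v'}=1,\qquad R_v\sim R_{v'}\sim n .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Suppose that $\kappa<\infty$. Lemma~\ref{lem:approx} and $w_i\geq1$ give $n\min_i\pi(i)\to1$. Lemma~\ref{lem:ratio} with $r=0$ gives $\limsup M_n\leq\kappa$, which is an equality if $\kappa=1$. If $\kappa\geq2$, then $E_n(n)$ occurs infinitely often a.s., by Lemma~\ref{lem:paths} and L\'evy's conditional Borel--Cantelli lemma. Equality follows from \eqref{eq:onE} as $A\to\infty$.

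Suppose that $\kappa=\infty$. Put
\[
\mu(x)=\E(X\wedge x),\qquad e(x)=\frac{x\bar F(x)}{\mu(x)},\qquad n(x)=\Big\lfloor\frac{x}{4\mu(x)}\Big\rfloor ,
\]
and note that $n(x)\to\infty$. We claim that $e(x)\geq n(x)^{-o(1)}$ along a sequence of $x$ tending to infinity. This is clear unless $e(x)\to0$. In that case, $(\log\mu)'(x)=e(x)/x$ a.e.\ gives $\mu(x)=x^{o(1)}$ and $n(x)=x^{1-o(1)}$. The claim follows because $\kappa=\infty$ excludes $\bar F(x)=O(x^{-1-\eps})$ for every $\eps>0$.

Take $n=n(x)$ along this sequence. By Markov's inequality for the variables $X\wedge x$, a sum of at most $n$ weights is less than $x$ with probability at least $\frac34$. Each row of $K$ therefore has an off-diagonal entry greater than $\frac12$ with probability at least $\frac34(n-1)\bar F(x)\geq n^{-o(1)}$. The rows are independent, and the position of such an entry is uniform. For fixed $d$, the expected number of $d$-sets of rows that have this entry in a common column is thus $n^{1-o(1)}$. The variance is at most a constant times the mean, so w.h.p.\ some column contains $d$ entries greater than $\frac12$. Stationarity then gives $\Gamma_n\geq d/2$. Hence $\Gamma_n\to\infty$ in probability along a subsequence, and $\limsup\Gamma_n=\infty$ a.s.
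\end{proof}

We need a known comparison between the total variation distance and Hilbert's projective metric; see \cite{CF23}. For positive probability vectors $p$ and $p'$,
\begin{equation}\label{eq:tanh}
\|p-p'\|_\TV\leq\tau(x),\qquad x=\frac{\max_ip(i)/p'(i)}{\min_ip(i)/p'(i)} .
\end{equation}
Indeed, a set of $p'$-measure $y$ has $p$-measure at most $xy/(xy+1-y)$, and the difference is largest at $y=1/(1+\sqrt x)$. When the ratios $p(i)/p'(i)$ are fixed up to a common factor, equality is approached by concentrating $p'$ on the two extreme coordinates. This justifies Remark~\ref{rem:sup}.

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Take $K=\Qh$. By Lemma~\ref{lem:approx}, $\pi_Q(i)/\nu^{(r)}(i)$ is proportional to $(1+o(1))w_i/w_i^{(r)}$, with an error that does not depend on $\theta$. Part (a) follows from Lemma~\ref{lem:ratio} and \eqref{eq:tanh}.

For (b) and (c), we may assume that $\kappa\geq2$. Both sequences of vertex weights satisfy $\sum_{i\leq n-2}1/\theta_i=o(1/\theta_n)$ for even $n$. Since $R_i\geq(1-o(1))n$ and $1\leq w_i^{(r)}\leq w_i\leq\kappa+1$, both $\pi_Q$ and $\nu^{(r)}$ give mass $1-o(1)$ to $\{n-1,n\}$ on $E_n(v)$.

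In (b), put $b=\sqrt{\kappa(r+1)}$. On $E_n(n)$, \eqref{eq:onE} shows that, up to an error $O(1/A)+o(1)$,
\[
\pi_Q(n)-\nu^{(r)}(n)=\frac{\kappa}{\kappa+b}-\frac{r+1}{r+1+b}=\tau\Big(\frac\kappa{r+1}\Big).
\]
This event occurs infinitely often for every $A$, which proves (b).

In (c), consider
\[
E_n^*=\big(E_n(n)\cap\{\phi_n(n)\leq\tfrac12\}\big)\cup\big(E_n(n-1)\cap\{\phi_n(n)>\tfrac12\}\big).
\]
Exchange $X_{i,n-1}$ and $X_{i,n}$ for every $i\leq n-2$. This preserves the conditional law given $\mathcal F_{n-2}$ and all exit rates, and it interchanges $E_n(n-1)$ and $E_n(n)$. Hence $\P(E_n^*\mid\mathcal F_{n-2})=\P(E_n(n)\mid\mathcal F_{n-2})$, and $E_n^*$ occurs infinitely often a.s. Up to $O(1/A)+o(1)$, the probability $\pi_Q(n)$ equals $\kappa/(\kappa+1)$ on $E_n(n)$ and $1/(\kappa+1)$ on $E_n(n-1)$. On $E_n^*$, it therefore differs from $\phi_n(n)$ by at least $(\kappa-1)/(2\kappa+2)$, up to the same error. Let $A\to\infty$.
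\end{proof}

\section{Proof of Theorem \ref{thm:stair}}\label{sec:stair}

We first define $\Lambda_k$. Let $\alpha=1+1/k$, and let $\beta$ be the measure on $(0,1)$ with $\beta((x,1))=((1-x)/x)^\alpha$. Let $\mathcal T$ be a tree on $\{0,\dots,k\}$, oriented toward $0$, whose edges carry labels $\xi\in(0,1)^k$. Write $w_{\mathcal T}(\xi)$ for the sum, over its $k+1$ vertices, of the product of the labels on the path to $0$. Put
\begin{equation}\label{eq:Lambda}
\Lambda_k(y)=\frac1{k!}\sum_{\mathcal T}\beta^{\otimes k}\{\xi:\ w_{\mathcal T}(\xi)>y\},\qquad k<y<k+1 .
\end{equation}
This is finite because $w_{\mathcal T}(\xi)\leq k+\min_e\xi_e$. It is positive and tends to $0$ as $y\uparrow k+1$. It is continuous because $\beta$ has a density and $w_{\mathcal T}$ is a non-constant polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Rescale so that $\mu=1$, which replaces $C$ by $C\mu^{-\alpha}$. Let $d\geq0$ be the largest integer with $d(\alpha-1)<1$. A given column has at least $d$ off-diagonal weights greater than $n\log n$ with probability at least $n^{-1+c}$. The columns are independent, so a.s.\ such a column exists for all large $n$. We call these $d$ edges a star.

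In (a), $\kappa=d+1=\lfloor\alpha/(\alpha-1)\rfloor$. By Lemma~\ref{lem:forest}, the tree that contains the star has at most one further edge, of weight $o(n)$. The edges of the star thus have transition probabilities $1-o(1)$, and Lemma~\ref{lem:approx} gives $M_n\geq d+1-o(1)$. Theorem~\ref{thm:integer} gives the upper bound.

In (b), $d=k-1$, and we use Section~\ref{sec:heavy} with this $k$. A first moment bound shows that w.h.p.\ no tree has $k$ edges of weight greater than $n\sqrt{\log n}$. The preceding argument then gives $M_n\geq k-o(1)$ w.h.p. Also, $M_n\leq k+1+o(1)$ by Lemma~\ref{lem:approx}.

Label each edge $e$ by $\xi_e=X_e/(X_e+n)$. For $y\in(k,k+1)$, let $Z_n(y)$ count the trees in $[n]$ with $k$ edges, oriented toward a root, for which $w_{\mathcal T}(\xi)>y$. All edges of such a tree have weight greater than $(y-k)n$, so they are heavy. A heavy tree with $k$ edges is a whole component of the forest. If it is oriented toward a root $i$, then each of its other vertices has exactly one outgoing heavy edge. Hence $H_e=\xi_e+o(1)$ on the tree, and $w_i=w_{\mathcal T}(\xi)+o(1)$. Conversely, $w_i>k$ forces $i$ to be the root of such a heavy tree. For small $\eps>0$, Lemma~\ref{lem:approx} therefore gives
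\[
\P(Z_n(y-\eps)=0)-o(1)\leq\P(M_n\leq y)\leq\P(Z_n(y+\eps)=0)+o(1).
\]

Since $n^\alpha\P(\xi_e>x)\to C\beta((x,1))$ and $\alpha k=k+1$, we have $\E(Z_n(y))\to C^k\Lambda_k(y)$. By the Chen--Stein bound \cite{AGG89}, $Z_n(y)$ is asymptotically Poisson if two sums over pairs of trees with a common edge tend to zero: the sum of the products of their probabilities, and the sum of their joint probabilities over distinct pairs. The first is $O(n^{2k}n^{-2(k+1)})$. In the second, the union of the two trees is connected and has $l\geq k+1$ edges, so such pairs contribute $O(n^{l+1-\alpha l})=O(n^{-1/k})$. The continuity of $\Lambda_k$ completes the proof.
\end{proof}

\section{Estimates for tail index at most one}\label{sec:small}

From now on, the assumptions of Theorem~\ref{thm:log} hold, we rescale so that $C=1$, and $\pi=\pi_P$. Let $p_{j,1}\geq\dots\geq p_{j,n}$ be the entries of row $j$ of $P$, and put
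\[
\rho_n=\frac1n\sum_{j,l\in[n]}\delta_{p_{j,l}},\qquad s_{k,n}=\int x^k\rho_n(dx),\qquad
\sigma_n=\begin{cases}1,&\alpha<1,\\1/\log n,&\alpha=1.\end{cases}
\]
Note that $s_{1,n}=1$. Given the $p_{j,l}$, the rows of $P$ are independent uniform rearrangements. For $\alpha<1$, define the measure
\[
\rho(dx)=\frac{x^{-1-\alpha}(1-x)^{\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,dx\quad\text{on }(0,1),
\]
which satisfies $\int x^k\rho(dx)=s_k$ for $k\geq1$.

\begin{lemma}\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(a)] For each $k$, $s_{k,n}\to s_k$ in probability. If $\alpha<1$, then $\rho_n\to\rho$ weakly on $[\delta,1]$ in probability, for every $\delta>0$. If $\alpha=1$, then $s_{2,n}\leq\log\log n/\log n$ w.h.p.
\item[(b)] W.h.p., $\rho_n([1-y,1])\geq cy\sigma_n$ for all $y\in[\log^{-2}n,\frac13]$.
\item[(c)] The probability that some directed cycle (possibly a loop) has value greater than $1-\delta_0$ tends to zero as $n\to\infty$ and then $\delta_0\to0$.
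\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha<1$, it is classical that a ranked row converges in law to the Poisson--Dirichlet sequence $\mathrm{PD}(\alpha,0)$, whose mean measure is $\rho$ \cite{PY97,BCC11}. If $\varphi$ is continuous and $\varphi(x)=O(x^2)$, then $\sum_l\varphi(p_{j,l})$ is a bounded continuous function of the ranked row, since $p_{j,l}\leq1/l$. Independence of the rows gives (a).

For $\alpha=1$, the sum $\sum_j(X_{1,j}\wedge n)$ has mean $(1+o(1))n\log n$ and variance $O(n^2)$. Therefore
\[
\E(s_{2,n})\leq\P\big(R_1<\tfrac12n\log n\big)+n\,\E\Big(\Big(\frac{2X}{n\log n}\Big)^2\wedge1\Big)=O(1/\log n),
\]
and Markov's inequality gives (a).

For (b), let $b_n=n^{1/\alpha}/\sigma_n$. The variables $R_1/b_n$ are tight, so $\P(R_1\leq Db_n)\geq\frac12$ for some constant $D$. A row has an entry at least $1-y$ if one weight exceeds $Db_n/y$ and the others sum to at most $Db_n$. This has probability at least $\frac n2\bar F(Db_n/y)\geq cy\sigma_n$. Apply Chebyshev's inequality at dyadic values of $y$, and use monotonicity in between.

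For (c), condition on the $p_{j,l}$. The $k$-th powers of the values of the cycles of length $\ell$ have expected sum at most $s_{k,n}^\ell$. Since $(1-1/k)^k\geq\frac14$ for $k\geq2$, a cycle of value greater than $1-1/k$ exists with probability at most $4s_k/(1-s_k)+o(1)$. Finally, $s_k\to0$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $T=\lceil\log^{15}n\rceil$. There is a deterministic probability vector $(\omega_r)_{r=1}^T$ such that $\|\pi-\sum_r\omega_r\,uP^r\|_1\leq n^{-2}$ w.h.p.
\end{lemma}

\begin{proof}
For $\alpha<1$, we use the cutoff theorem of Bordenave, Caputo, and Salez for heavy-tailed environments \cite{BCS19}. For positive i.i.d.\ weights whose tail is regularly varying with exponent $-\alpha\in(-1,0)$, it provides a constant $D$ such that $\max_i\|P^{\lceil D\log n\rceil}(i,\cdot)-\pi\|_\TV\to0$ in probability. By submultiplicativity, a single power $r=O(\log^2n)$ suffices.

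Let $\alpha=1$ and $\ell=\lceil\log n\rceil$. Call an edge \emph{large} if its weight exceeds $n\log n$, which has probability $O(1/(n\log n))$. By first moment bounds, w.h.p.\ the large edges contain no directed cycle and no directed path of length $\ell$, and they occupy $o(n)$ rows. In each row, the sum of the other weights has mean $O(n\log n)$. By Chernoff's bound, it exceeds $n\log^3n$ with probability $O(\exp(-\log^2n))$, so w.h.p.\ it does so in no row.

Call $i$ \emph{good} if $R_i\leq n\log^5n$. All but $o(n)$ vertices are good. From any other vertex, the walk takes a large edge with probability at least $1-\log^{-2}n$. It cannot take $\ell$ large edges in a row. From every starting point, it therefore visits a good vertex before time $\ell$ with probability at least $\frac12$.

Hoeffding's inequality for the weights $X_{i,j}\wedge1$, as in Lemma~\ref{lem:light}(c), shows that w.h.p.\ $(P^2)_{i,j}\geq c/(n\log^{10}n)$ for all good $i$ and all $j$. Hence every entry of $\bar P=(P+\dots+P^{\ell+1})/(\ell+1)$ is at least $c/(n\log^{11}n)$. Doeblin's bound gives $\|\pi-u\bar P^{\lceil\log^{13}n\rceil}\|_1\leq n^{-2}$.
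\end{proof}

In the remaining estimates, we condition on the $p_{j,l}$. By passing to subsequences, we may treat parts (a) and (b) of Lemma~\ref{lem:weights} as deterministic properties. We view row $j$ as a set of $n$ \emph{arrows} with probabilities $p_{j,l}$, matched uniformly with the columns. To \emph{reveal} a column is to learn which arrow of each row points to it.

Suppose that a set $S$ of columns has been revealed, each chosen on the basis of the earlier ones. The remaining arrows are then uniformly matched with $S^c$, independently for different rows. Write $\E_S$ for the conditional expectation, $P_S$ for $P$ with the columns in $S$ replaced by zero, and
\[
n'=n-|S|,\qquad\zeta=\sum_{j\in[n]}\sum_{v\in S}P_{j,v}.
\]
The next lemma uses the method of annealed walks from \cite{BCS18,BCS19}.

\begin{lemma}\label{lem:walks}
Suppose that $|S|\leq n/2$ and $1\leq r\leq T$. Let $b\in[0,1]^n$ be a row vector and $f\in[0,1]^n$ a column vector that vanishes on $S$, both determined by the revealed columns.
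\begin{enumerate}
\item[(a)] For every integer $k\geq1$,
\[
\E_S\big((bP_S^rf)^k\big)\leq\big(\|b\|_1\|f\|_1/n'+3kT^2\|f\|_\infty\big)^k .
\]
\item[(b)] If $|S|+\zeta=o(n/T)$ and $\|f\|_1\to\infty$, then there are random variables $Y_r\leq\one P^rf$ such that $\E_S((Y_r/\|f\|_1-1)^2)\to0$ uniformly in $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assume that $b\neq0$. Run $k$ walks of $r$ steps, one after another, each started from $b/\|b\|_1$. Expose the destination of an arrow when it is first used, and kill a walk that takes an arrow into $S$. A walk scores $f$ at its endpoint, or zero if it is killed. The left-hand side is $\|b\|_1^k$ times the expected product of the scores.

At most $kT$ rows are ever used. A step from a row that has not been used before lands at any given vertex of $S^c$ with probability at most $1/n'$. Given the earlier walks, the current walk thus steps from a previously used row with probability at most $kT/\|b\|_1+kT^2/n'$. Its conditional expected score is at most
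\[
\|f\|_1/n'+\big(kT/\|b\|_1+kT^2/n'\big)\|f\|_\infty .
\]
Since $\|b\|_1\leq2n'$, this proves (a).

For (b), let $Y_r$ be the sum of $P_{v_0,v_1}\cdots P_{v_{r-1},v_r}f(v_r)$ over distinct $v_0,\dots,v_r\in S^c$. For $v\notin S$, we have $\E_S(P_{j,v})=(1-P(j,S))/n'$. Summing over $v_0,\dots,v_{r-1}$ in turn gives
\[
\E_S(Y_r)\geq\big(1-(\zeta+T)/n'\big)^r\|f\|_1=(1-o(1))\|f\|_1 .
\]

For the second moment, run two walks from the uniform distribution on $S^c$, and also kill a walk that revisits one of its own vertices. Then $\E_S(Y_r^2)$ is $(n')^2$ times the expected product of the scores. Condition on a surviving first walk $v_0,\dots,v_r$. At a given time, the second walk reaches a given vertex by starting there or by using a new arrow with probability at most $1/(n'-1)$. Either its last arrow is new, or it reaches some $v_{j-\ell}$ in this way and then ends by following the first walk for $\ell\geq1$ steps, to $v_j$. Separating $j<r$ from $j=r$, we bound its expected score by
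\[
\frac1{n'-1}\Big(\|f\|_1+T\sum_{j<r}f(v_j)+\sum_{\ell=1}^r\prod_{j=r-\ell}^{r-1}P_{v_j,v_{j+1}}\Big).
\]
Multiply by $f(v_r)$ and average over the first walk. Since $\E_S(P_{j,v})\leq1/n'$ and $\sum_j\E_S(P_{j,v}^2)\leq ns_{2,n}/n'$ for $v\notin S$, we get
\[
\E_S(Y_r^2)\leq\frac{n'}{n'-1}\Big(\|f\|_1^2+\frac{T^2\|f\|_1^2}{n'}+\|f\|_1\sum_{\ell\geq1}\Big(\frac{ns_{2,n}}{n'}\Big)^\ell\Big).
\]
This is $(1+o(1))\|f\|_1^2$ because $s_{2,n}\to1-\alpha<1$.
\end{proof}

We end the section with the meaning of $c_\alpha$. For $\alpha<1$, consider the random rooted tree in which the edges from the children of each vertex carry the points of an independent Poisson process of intensity $\rho$. Such Poisson limits of the columns of $P$ appear in \cite{BCCP17}. Let $W_h$ be the sum of the values of the paths from generation $h$ to the root. An analogous martingale describes typical invariant probabilities in \cite{BCS18}.

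\begin{lemma}\label{lem:psi}
Let $\alpha<1$. Then $(1-\alpha)/\alpha\leq c_\alpha\leq1/\alpha$, and the following hold.
\begin{enumerate}
\item[(a)] For $0\leq t<1/c_\alpha$, the series $\psi(t)=\sum_{k\geq1}s_km_kt^k$ converges, and
\[
\int\big(e^{\psi(tx)}-1\big)\rho(dx)=\psi(t).
\]
\item[(b)] For $t>1/c_\alpha$, there are arbitrarily large $x$ such that $\P(W_h>x)>e^{-tx}$ for some $h\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation shows that \eqref{eq:rec} is equivalent to the identity of formal power series $e^{\psi(t)}=\sum_{k\geq0}m_kt^k$. Since $s_k^{1/k}\to1$, both series have radius of convergence $1/c_\alpha$. Termwise integration gives (a).

Each $m_k$ is increasing in $s_2,\dots,s_k$. If $s_k$ is replaced by $\prod_{j<k}(1+\vartheta/j)^{-1}$, then the identity is solved by $\psi(t)=-\vartheta\log(1-t/\vartheta)$, with radius of convergence $\vartheta$. These products bound $s_k$ from above for $\vartheta=\alpha$, and from below for $\vartheta=\alpha/(1-\alpha)$. This gives the bounds on $c_\alpha$.

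Put $\psi_h(t)=\log\E(e^{tW_h})$. Then $\psi_0(t)=t$ and, by Campbell's formula, $\psi_{h+1}(t)=\int(e^{\psi_h(tx)}-1)\rho(dx)$. So each $\psi_h$ is entire, with non-negative coefficients $b_{k,h}$, and $b_{1,h}=1$. For $k\geq2$, the coefficient $b_{k,h+1}$ equals $s_kb_{k,h}$ plus a fixed polynomial in $b_{1,h},\dots,b_{k-1,h}$. As $s_k<1$, induction on $k$ shows that $b_{k,h}\to s_km_k$. By Fatou's lemma, $\E(e^{t'W_h})\to\infty$ for $t'\in(1/c_\alpha,t)$. If (b) were false, these expectations would be bounded.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}\label{sec:log}

Since $\Qh_{i,j}=P_{i,j}/(1-P_{i,i})$ for $i\neq j$,
\[
\pi_{\Qh}(i)=\frac{\pi(i)(1-P_{i,i})}{1-\sum_j\pi(j)P_{j,j}} .
\]
The sum in the denominator is at most $\|\pi\|_\infty\operatorname{tr}P$, and $\E(\operatorname{tr}P)=1$. To treat both kernels, it is therefore enough to prove the upper bound for $\max_i\pi(i)$ and the lower bound for $\max_i\pi(i)(1-P_{i,i})$.

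For the upper bound, we expand the equation $\pi=\pi P$ backward from a vertex and control the expansion by an exponential potential. The next lemma provides the exponent.

\begin{lemma}\label{lem:g}
If $\alpha<1$, fix $t\in(0,1/c_\alpha)$. If $\alpha=1$, let $t=\lambda\log\log n$ with $\lambda\in(0,1)$ fixed. There are a constant $c_0>0$ and, for large $n$, an increasing function $g\in C^2[0,1]$ with $g(0)=0$, $g(a)\geq ta$, and $\|g'\|_\infty+\|g''\|_\infty=O(\log\log n)$, such that
\begin{equation}\label{eq:super}
\int\big(e^{g(ax)}-1\big)\rho_n(dx)\leq g(a)-c_0a^2,\qquad0\leq a\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha=1$, take $g(a)=ta+a^2$. By $e^y-1\leq y+y^2e^y$ and Lemma~\ref{lem:weights}(a), the integral is at most $ta+a^2s_{2,n}(1+(t+1)^2e^{t+1})=ta+o(1)a^2$.

For $\alpha<1$, choose $\lambda\in(tc_\alpha,1)$ and take $g(a)=\lambda\psi(ta/\lambda)$. For $y\geq0$,
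\[
e^{\lambda y}-1\leq\lambda(e^y-1)-\tfrac12\lambda(1-\lambda)y^2 .
\]
Together with $\psi(y)\geq y$ and Lemma~\ref{lem:psi}(a), this gives \eqref{eq:super} with $\rho$ in place of $\rho_n$. Write $e^{g(a)}-1=\sum_{k\geq1}d_ka^k$, where the $d_k\geq0$ are summable. Since $s_{1,n}=s_1$, passing to $\rho_n$ changes the integral by at most $a^2\sum_{k\geq2}d_k|s_{k,n}-s_k|=o(1)a^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:log}]
Take $t$ and $g$ from Lemma~\ref{lem:g}. Fix $\delta_0\in(0,\frac34)$ and $\eps\in(0,\delta_0/8)$. We show that, w.h.p., either some cycle has value greater than $1-\delta_0$, or
\begin{equation}\label{eq:goal}
M:=n\|\pi\|_\infty\leq(1+\eps)^3\,\frac{\log n}t .
\end{equation}
By Lemma~\ref{lem:weights}(c) and the freedom in the choice of $t$, this suffices. Put
\[
k=\lceil\log^2n\rceil,\qquad\eta=k^{-3}T^{-5},\qquad\delta=n^{-\eps},\qquad z=n^{1-3\eps}.
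\]

\emph{Step 1: the expansion.} We use a version of the push procedure for PageRank \cite{ABC07}, in which each vertex is pushed at most once. Fix $i$, and start with $S=\emptyset$ and the unit vector $f=e_i$. In one step, choose $v\notin S$ with the largest $f(v)$, put $a_v=f(v)$, reveal column $v$, and update
\[
S\leftarrow S\cup\{v\},\qquad f\leftarrow f-a_ve_v+a_vP(\cdot,v).
\]
By stationarity, $\pi f=\pi(i)$ at all times. By induction, $0\leq f(j)\leq P(j,S)\leq1$ after each step.

In a given step, call row $j$ \emph{marked} if $j\in S\cup\{v\}$ or $f(j)>\delta$ before the update. A \emph{collision} is a marked row $j$ with $P_{j,v}>\delta$. Let $J$ be the total number of collisions so far, and put
\[
\Phi=z^J\exp\Big(c_0\eta^2|S|+\sum_{j\notin S}g(f(j))\Big).
\]
Stop as soon as $f\leq\eta$ on $S^c$ or $\Phi>n^{1+\eps}$.

\emph{Step 2: the potential.} Before stopping, $|S|=O(\eta^{-2}\log n)$ and $\sum_{j\notin S}f(j)=O(\log n)$. Hence there are $n^{o(1)}$ steps, each with at most $n^{\eps+o(1)}$ marked rows. A step with $a_v=a>\eta$ multiplies $\Phi$ by $e^{c_0\eta^2-g(a)}\prod_j\chi_j$, where $\chi_j$ is the factor due to row $j$. These factors are conditionally independent. The bounds on $g'$ and $g''$ give
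\[
\chi_j\leq
\begin{cases}
e^{g(aP_{j,v})}+n^{o(1)}\delta P_{j,v},&j\text{ unmarked},\\
1+n^{o(1)}(z/\delta)P_{j,v},&j\text{ marked}.
\end{cases}
\]
For any $\varphi\geq0$, we have $\E_S(\varphi(P_{j,v}))\leq\sum_l\varphi(p_{j,l})/n'$. Thus a marked row has $\E_S(\chi_j)\leq1+n^{-2\eps+o(1)}$, and
\[
\sum_j\big(\E_S(\chi_j)-1\big)\leq\frac n{n'}\int\big(e^{g(ax)}-1\big)\rho_n(dx)+n^{-\eps+o(1)}\leq g(a)-c_0\eta^2+n^{-\eps+o(1)} .
\]
Each step therefore multiplies the expectation of $\Phi$ by at most $1+n^{-\eps+o(1)}$. The final $\Phi$ has expectation at most $2e^{g(1)}=n^{o(1)}$.

By Markov's inequality and a union bound, w.h.p.\ the procedure ends with $\Phi\leq n^{1+\eps}$ for every starting vertex $i$. Write $\tilde f=f1_{S^c}$ at the final time. Then
\begin{equation}\label{eq:budget}
\|\tilde f\|_\infty\leq\eta,\qquad t\|\tilde f\|_1+(1-3\eps)J\log n\leq(1+\eps)\log n .
\end{equation}
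In particular, $J\leq1$, and $J=1$ implies $\|\tilde f\|_1\leq4\eps(\log n)/t$.

\emph{Step 3: the part of $f$ outside $S$.} Condition on the procedure started at $i$, and suppose that it satisfies \eqref{eq:budget}. By Lemma~\ref{lem:walks}(a) and Markov's inequality, for each $1\leq r\leq T$, each of the bounds
\[
\one P_S^r\tilde f\leq(1+\eps)\|\tilde f\|_1+o(1),\qquad 1_SP_S^r\tilde f\leq8kT^2\eta
\]
fails with probability at most $(1+\eps)^{-k}$. The same lemma with no revealed columns shows that $(\one P^r)(v)\leq8kT^2$ except with probability $2^{-k}$. W.h.p., these bounds hold for all $i$, $v$, and $r$. Splitting paths at their last visit to $S$ after time zero gives
\[
\one P^r\tilde f=\one P_S^r\tilde f+\sum_{l=1}^{r-1}\sum_{v\in S}(\one P^l)(v)\,(P_S^{r-l}\tilde f)(v),
\]
and the double sum is at most $64k^2T^5\eta=o(1)$. With Lemma~\ref{lem:mix} and $\pi(i)=\pi f$, we conclude that w.h.p., for all $i$,
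\begin{equation}\label{eq:self}
n\pi(i)\leq(1+\eps)\|\tilde f\|_1+M\sum_{j\in S}f(j)+o(1).
\end{equation}

\emph{Step 4: the part of $f$ on $S$.} Let $i$ maximize $\pi$. The sum in \eqref{eq:self} is the sum of $a_vP_{j,v}$ over the pairs $j,v\in S$ in which $j$ was chosen no later than $v$. If none of these pairs is a collision, then the sum is at most $|S|^2\delta=o(1)$, and \eqref{eq:goal} follows from \eqref{eq:budget}.

Otherwise, one such pair $(j,v)$ is the only collision of the whole procedure. Consider any step, with chosen vertex $v'$, and any row $l$ that remains outside $S$. If $l$ is marked, then $f(l)$ increases by at most $\delta$. If not, then the new $f(l)$ is at most $\delta+a_{v'}P_{l,v'}$. It follows that the maximum of $f$ on $S^c$ increases by at most $\delta$ per step. It also follows, by induction, that $f(l)$ exceeds the largest value of a path from $l$ to $i$ by at most $|S|\delta$ as long as $l\notin S$.

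If $j\neq i$, then the first fact gives $a_v\leq a_j+o(1)$. Also $a_j\leq1-P_{j,v}$, since $v$ was not chosen before $j$. Hence $a_vP_{j,v}\leq\frac14+o(1)$. If $j=i$, then the second fact shows that $a_vP_{i,v}$ is at most the value of a cycle plus $o(1)$. Unless some cycle has value greater than $1-\delta_0$, \eqref{eq:self} becomes
\[
M\leq4\eps(1+\eps)\frac{\log n}t+(1-\delta_0+o(1))M .
\]
Since $\eps<\delta_0/8$, this again gives \eqref{eq:goal}.
\end{proof}

For the lower bound, we take many small trees that each collect an unusually large mass, and join them by a binary tree whose transition probabilities are close to $1$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:log}]
Fix $\eps\in(0,\frac15)$. Fix $t>1/c_\alpha$ if $\alpha<1$, and put $t=\log\log n$ if $\alpha=1$. We make up to $\lfloor n^{1-2\eps}\rfloor$ attempts to grow a tree oriented toward its root, and stop at the first success. An attempt starts at an unused vertex. It repeatedly reveals the column of a vertex of the tree and selects children among the unused rows. Roots and children count as used from then on. Each attempt will use $O(\log n)$ vertices.

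A newly revealed column has conditional expected sum at most $2$, so w.h.p.\ $\zeta\leq n^{1-\eps}$ throughout. In bounding the probability of success from below, we may assume this inequality at every step, by counting its violation as a success. Then, for fixed $\delta>0$, only $O(n^{1-\eps})$ arrows of probability at least $\delta$ have been revealed or belong to used rows. This has two consequences for a new column, uniformly in the past.

\begin{enumerate}
\item[(i)] Let $d$ be fixed and $y\in[\log^{-2}n,\frac13]$. By Lemma~\ref{lem:weights}(b), at least $cy\sigma_nn$ unused rows still have an arrow of probability at least $1-y$. Each points to the column independently with probability $1/n'$. At least $d$ of them do so with probability at least $c_d(y\sigma_n)^d$.
\item[(ii)] Let $\alpha<1$. Each unused row independently contributes an entry in $[\delta,1]$ with probability $O(1/n)$. By Lemma~\ref{lem:weights}(a), these entries converge in law to a Poisson process of intensity $\rho$ on $[\delta,1]$.
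\end{enumerate}

\emph{Step 1: the binary tree.} Let $N=O(\log n)$ be specified below. Fix a rooted tree with $N_l=\lceil N/2^l\rceil$ vertices at height $l$, for $0\leq l\leq\lceil\log_2N\rceil$, in which each vertex at height $l\geq1$ has one or two children at height $l-1$. An attempt first grows a copy of this tree from the root, requiring the edges that enter height $l$ to have transition probability at least $1-\eps2^{-l}$. By (i) and $N_l\leq3N/2^l$, this succeeds with probability at least
\[
\prod_{l\geq1}\big(c\,\eps^24^{-l}\sigma_n^2\big)^{N_l}\geq(c_\eps\sigma_n^6)^N,
\]
where $c_\eps>0$ depends only on $\eps$ and $\mathcal L$. The path from each of the $N$ leaves to the root then has value at least $1-\eps$.

\emph{Step 2: the small trees.} At each leaf, the attempt grows a tree of bounded size. It has a set of terminal vertices whose columns are not revealed, and we require their paths to the leaf to have total value at least $(1-\eps)x$, for a large constant $x$.

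If $\alpha=1$, take an integer $x>12/\eps$, and let the terminal vertices be $x$ children with transition probabilities at least $1-\eps$. By (i), they exist with probability at least $c\sigma_n^x$.

If $\alpha<1$, take $x$ and $h$ from Lemma~\ref{lem:psi}(b), with $x$ so large that $c_\eps\geq e^{-\eps tx}$. Delete from the Poisson tree the edges with labels below $\delta$, together with their descendants. For small $\delta$ and large $D$, it remains true with probability greater than $e^{-tx}$ that generation $h$ has total value greater than $x$ and that generations $0,\dots,h$ have at most $D$ vertices. The attempt explores $h$ generations along entries at least $\delta$, and fails if it would need more than $D$ vertices. Generation $h$ is terminal. By (ii), this succeeds with probability at least $e^{-tx}$ for large $n$.

In both cases, a whole attempt succeeds with conditional probability at least $e^{-(1+\eps)txN}$. Choose
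\[
N=\Big\lfloor\frac{(1-4\eps)\log n}{tx}\Big\rfloor .
\]
The probability is then at least $n^{-1+3\eps}$, so w.h.p.\ some attempt succeeds.

\emph{Step 3: the mass of the root.} Let $i$ be the root of the successful tree. For a terminal vertex $j$, let $f(j)$ be the value of its path to $i$, and put $f=0$ elsewhere. Then $f\in[0,1]^n$ vanishes on the set of revealed columns, and $\|f\|_1\geq(1-\eps)^2xN\to\infty$. Applying stationarity at each non-terminal vertex of the tree gives
\[
\pi(i)(1-P_{i,i})=\sum_{j\neq i}\pi(j)P_{j,i}\geq\pi f .
\]
By Lemmas~\ref{lem:mix} and~\ref{lem:walks}(b), w.h.p.,
\[
n\pi f\geq\sum_{r=1}^T\omega_rY_r-o(1)\geq(1-o(1))\|f\|_1\geq(1-\eps)^3(1-4\eps)\frac{\log n}t .
\]
Let $\eps\to0$ and, if $\alpha<1$, let $t\downarrow1/c_\alpha$.
\end{proof}

\end{document}
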